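# From loss flatness to separated sources in autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Hochreiter and Schmidhuber reported in 1999 that an autoencoder driven toward a flat minimum discovers the sparse, independent causes of its inputs. It does so with no sparsity penalty and without being told how many causes there are. We prove a recovery theorem for this phenomenon, for ReLU autoencoders regularized by the trace of the loss Hessian. Our starting point is the identity by which Chen, Recanatesi and Shea-Brown pass from flatness in parameter space to compression in feature space.

Suppose each input mixes about $k$ out of $K$ sources in dimension $d$, and the code has $m$ units. If $K\ll m\ll K^2/k$, every near-global minimizer recovers the sources, up to a known shrinkage, and almost all of their directions. This covers overcomplete random mixtures whenever $k\log(K/k)=o(d)$. The order $K^2/k$ is sharp: beyond it, the units encode pairs of sources, then triples, and so on. The same proof characterizes the global minimizers of overcomplete $\ell_1$ dictionary learning.

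## 1 Introduction

Reconstruction alone does not determine what the units of an autoencoder mean, since any invertible linear code reconstructs perfectly. Sparse coding removes this ambiguity with an explicit penalty (Olshausen & Field, 1996). Hochreiter & Schmidhuber (1999) proposed that flatness is already enough. Their method, LOCOCODE, regularizes only the sensitivity of the output to the weights. On images of overlapping bars it found the individual bars and discarded the surplus units. They supported the proposal with experiments and a qualitative analysis of the regularizer. To our knowledge, it has remained open whether flat autoencoders must recover the sources.

Several lines of work approach this question. Flatness has been linked to inactive units (Andriushchenko et al., 2023; Peng et al., 2023), but these results do not identify what the active units encode. Flat minima recover low-rank matrices (Ding et al., 2022), which concerns the end-to-end map. Autoencoder losses have been analyzed near a true dictionary (Rangamani et al., 2018).

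The question is difficult even with an explicit $\ell_1$ penalty. There the available theory concerns local optimality (Gribonval et al., 2015; Wang et al., 2020; Dorrell, 2026). The global guarantees we know use other criteria, such as hard sparsity or matrix volume (Spielman et al., 2012; Sulam et al., 2022; Hu & Huang, 2023).

We follow the strategy of Chen, Recanatesi & Shea-Brown (2026), who build on Ma & Ying (2021). They factor the gradient with respect to each weight matrix into a Jacobian and a layer input, which turns sharpness into a bound on representations. In an autoencoder, this factorization shows that sharpness dominates the $\ell_1$ norm of the code. We then determine the global optimum of the resulting problem. Our contributions are:

1. **Source separation from flatness.** Every near-global minimizer of reconstruction error plus sharpness separates the sources. The mixture may be overcomplete and the number of sources unknown.
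2. **A sharp width threshold.** Separation holds for $K\ll m\ll K^2/k$. More generally, the units encode combinations of exactly $t$ sources when $K^t/k^{t-1}\ll m\ll K^{t+1}/k^t$.
3. **Global minimizers of $\ell_1$ dictionary learning.** The same conclusions hold for the standard sparse coding objective, with no assumption that the learned dictionary is near the true one.

**On the scope of the results.** The results are asymptotic and describe minimizers, not training dynamics. We use ReLU units and the Hessian trace, whereas LOCOCODE used sigmoids and a logarithmic flatness measure. With one hidden layer, we require the active sources to have equal magnitudes. With more layers, any bounded amplitude distribution is allowed.

**Paper organization.** Section 2 gives the setting, Section 3 the results, and Section 4 two examples. Section 5 relates the results to sparse autoencoders. The longer proofs are in the appendices.

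**Key terminology.** An *atom* is the direction along which a source enters the input, and the *dictionary* is the matrix of atoms. The *code* is the last hidden layer. We write $a\ll b$ for $a/b\to0$.

## 2 Background and setup

Let $\phi(z)=\max(z,0)$. An autoencoder with $L\ge1$ hidden layers, each of width $m$, computes
$$
h_0=x\in\mathbb R^d,\qquad h_l=\phi(W_lh_{l-1}+b_l),\qquad f_\theta(x)=Vh_L .
$$
All weights and biases belong to $\theta$. Write $\hat{\mathbb E}$ for the average over $n$ independent training examples. The sharpness and the regularized objective are
$$
S(\theta)=\hat{\mathbb E}\|\nabla_\theta f_\theta(x)\|_F^2,\qquad
\mathcal E(\theta)=\hat{\mathbb E}\|f_\theta(x)-x\|^2+\gamma S(\theta), \tag{1}
$$
with the convention $\phi'(0)=0$.

If no preactivation vanishes on the sample, the outputs are locally affine in each single parameter. Then $S$ is exactly the Hessian trace of $\frac12\hat{\mathbb E}\|f_\theta(x)-x\|^2$, even when this loss is nonzero. Likewise, $\mathcal E$ is the expected reconstruction error under $\mathcal N(0,\gamma I)$ weight noise, to first order in $\gamma$.

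Consider a layer with preactivation $z=Wh+b$, and let $J=\partial f/\partial z$. The chain rule gives
$$
\|\nabla_Wf\|_F^2=\|J\|_F^2\|h\|^2,\qquad \|\nabla_bf\|_F^2=\|J\|_F^2. \tag{2}
$$
The first identity underlies the "linear stability trick" of Chen et al. (2026), who sum it over layers to bound local sensitivity.

**Data.** Inputs have the form
$$
x=As+\nu,\qquad s_i=\sigma_ig_i\quad(i=1,\dots,K).
$$
The dictionary $A\in\mathbb R^{d\times K}$ has unit columns $a_i$. The $\sigma_i$ are Bernoulli($p$), and the $g_i$ are copies of a fixed random variable $g$ with $0<|g|\le1$. All the $\sigma_i$ and $g_i$ are independent. The distortion $\nu$ may depend on $s$. Put $k=pK$, taken to be an integer, and $\Lambda=\log(1/p)$. Limits are taken along a sequence of problems with $K\to\infty$.

## 3 From flatness to separation of sources

**Key assumptions.** We assume throughout that $p\to0$ and $k\ge\Lambda^2$, and that the following hold.

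- **(A1)** For some $\delta\to0$, every $2k$-sparse vector $w$ satisfies $\big|\|Aw\|^2-\|w\|^2\big|\le\delta\|w\|^2$.
- **(A2)** $p\Lambda\|A\|_2^2\to0$.
- **(A3)** $\mathbb E\|\nu\|^4=o(k^2)$, and the variables $\langle a_i,\nu\rangle$ are negligible.

Here a family $(X_i)$ is *negligible* if $\max_i\mathbb E[X_i^4\mathbf 1\{|X_i|>\epsilon\}]=O(p^P)$ for all fixed $\epsilon,P>0$.

If $L=1$, assume also that $|g|=1$ and set $R=k$. If $L\ge2$, set $R=1$. Fix $\lambda>0$ with $\Pr(|g|>\lambda)>0$, and use the regularization strength $\gamma=\lambda/\sqrt{dR}$.

### 3.1 Sharpness bounds the $\ell_1$ norm of the code

We first describe the code in a way that is unaffected by rescaling a unit.

**Definition 3.1.** Let $v_j$ be column $j$ of $V$. The **direction** of unit $j$ is $u_j=v_j/\|v_j\|$, chosen arbitrarily if $v_j=0$. Its **normalized activity** is $c_j(x)=\|v_j\|h_{L,j}(x)$. Thus $f_\theta(x)=Uc(x)$, where $U$ has unit columns and $c(x)\ge0$.

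**Lemma 3.2.** For every network and every input,
$$
\|\nabla_\theta f_\theta(x)\|_F^2\ge2\sqrt{d(1+\|h_{L-1}\|^2)}\,\|c(x)\|_1 .
$$

*Proof.* Apply (2) to the decoder, where $J=I_d$, and to the code layer, where $J=V\operatorname{diag}(\mathbf 1\{h_L>0\})$. These two layers contribute
$$
\sum_{j=1}^m\Big(d\,h_{L,j}^2+(1+\|h_{L-1}\|^2)\|v_j\|^2\mathbf 1\{h_{L,j}>0\}\Big). \tag{3}
$$
Apply the AM–GM inequality to each summand. ∎

A similar balancing of adjacent layers appears in Wen et al. (2023). Here it shows that $\mathcal E$ asymptotically dominates the sparse coding cost
$$
Q_U(x,c)=\|x-Uc\|^2+2\lambda\|c\|_1 .
$$

### 3.2 Near-optimal codes are aligned with the sources

A unit with direction $(a_1+a_2)/\sqrt2$ represents $a_1+a_2$ at $\ell_1$ cost $\sqrt2$ instead of $2$. This incentive to merge features is known (Till, 2024). It is available only when both sources are active, which happens with probability $p^2$. We therefore expect merging to matter once $mp^2$ is comparable to $k$.

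To make this precise, fix an integer $t\ge1$ and set
$$
\beta=\lambda/\sqrt t,\qquad s_i^\beta=\operatorname{sign}(s_i)(|s_i|-\beta)_+,\qquad
\Psi(\beta)=\mathbb E\big[g^2-(|g|-\beta)_+^2\big].
$$

**Definition 3.3.** A **$t$-pattern** is a vector in $\{0,\pm t^{-1/2}\}^K$ with exactly $t$ nonzero entries. Given directions $u_j$ and $t$-patterns $q_j$, the **separation error** is
$$
D(s,c)=\sum_jc_j\|u_j-Aq_j\|^2+\Big\|\sum_jc_jq_j-s^\beta\Big\|_1 .
$$

For $t=1$, a pattern assigns a unit to one source and one sign. The first term measures how far active units point from their assigned atoms. The second compares each shrunken source with the signed total activity of the units assigned to it. Since $\|s^\beta\|_1$ is of order $k$, an error of $o(k)$ is a vanishing relative error.

**Proposition 3.4.** Let $m\ll kp^{-t-1}$. Let $U$ be any matrix with $m$ unit columns, and let $q_j$ maximize $\langle u_j,Aq\rangle$ over $t$-patterns. For every random vector $c\ge0$, with any dependence on $(s,x)$:

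1. $\mathbb E\,Q_U(x,c)\ge k\Psi(\beta)-o(k)$.
2. If $\mathbb E\,Q_U(x,c)\le k\Psi(\beta)+o(k)$, then $\mathbb E\,D(s,c)=o(k)$.

The proof is in Appendix B. Its main difficulty is that the natural dual certificate may violate many constraints on a typical input. We show that the list of violations has small entropy. Subtracting a conditional expectation given a refinement of this list then repairs all the constraints at once.

### 3.3 Autoencoders attain the sparse coding bound

To transfer this conclusion to flat autoencoders, we need Lemma 3.2 to lose nothing at the optimum.

**Proposition 3.5.** If $m\gg kp^{-t}$, then $\mathbb E\inf_\theta\mathcal E(\theta)\le k\Psi(\beta)+o(k)$. When $t=1$ and $|g|=1$, the condition $m\ge2K$ suffices.

The construction is in Appendix C. Its units have nearly constant activity whenever they fire, so the two terms in (3) can be balanced.

### 3.4 Flat autoencoders separate sources up to a sharp width threshold

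We can now state the main result.

**Proposition 3.6.** Suppose that
$$
kp^{-t}\ll m\ll kp^{-t-1},\qquad n\gg md\log k .
$$
Then $\inf_\theta\mathcal E(\theta)/k\to\Psi(\beta)$ in probability. Moreover, let $\alpha\to0$. With probability tending to one, every $\theta$ with
$$
\mathcal E(\theta)\le\inf\mathcal E+\alpha k
$$
admits $t$-patterns $q_1,\dots,q_m$ such that $D(s,c(x))=o(k)$ on all but $o(n)$ training examples. The error terms are uniform in $\theta$. When $t=1$ and $|g|=1$, the lower limit on $m$ may be replaced by $m\ge2K$.

**Corollary 3.7.** For $t=1$, with probability tending to one, every such network recovers almost all of the dictionary: all but $o(K)$ atoms lie within $o(1)$ of some $\pm u_j$.

Both proofs are in Appendix D. The first three regimes are as follows.

| Width | What an active unit encodes | Limit of $\inf\mathcal E/k$ |
|---|---|---|
| $K\ll m\ll K^2/k$ | one source | $\Psi(\lambda)$ |
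| $K^2/k\ll m\ll K^3/k^2$ | two sources | $\Psi(\lambda/\sqrt2)$ |
| $K^3/k^2\ll m\ll K^4/k^3$ | three sources | $\Psi(\lambda/\sqrt3)$ |

In the second regime, almost all activity is carried by units whose largest correlation with an atom is $1/\sqrt2+o(1)$. The order $K^2/k$ in the separation result therefore cannot be increased.

### 3.5 Relation to $\ell_1$ dictionary learning

The argument also applies when the encoder is removed.

**Corollary 3.8.** Proposition 3.6 and Corollary 3.7 hold for the objective $\hat{\mathbb E}\,Q_U(x,c)$, minimized over unit-column matrices $U$ and a separate code $c\ge0$ for each example. No assumption of equal magnitudes is needed.

Signed codes reduce to this case by including both signs of every column.

## 4 Examples

### 4.1 Overcomplete random mixtures

Let the atoms be independent uniform unit vectors, and let $\nu=0$. With probability tending to one, the restricted isometry constant is $\delta=O(\sqrt{k\Lambda/d})$ and $\|A\|_2^2=O(1+K/d)$ (Vershynin, 2012). Thus (A1)–(A3) hold whenever $k\log(K/k)=o(d)$.

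For example, take $K=d^2$ and $k=\lfloor d^{0.9}\rfloor$. Flat autoencoders then separate the sources for $d^2\ll m\ll d^{3.1}$.

### 4.2 The nonlinear bars problem

Consider an $N\times N$ image with $K=2N$ possible horizontal and vertical bars, each present with probability $p$. A pixel equals $N^{-1/2}$ if some bar covers it, and zero otherwise. This is the sparse limit of the LOCOCODE benchmark.

The atoms are normalized bars, so $\|A\|_2^2=2$ and $\delta\le k/N=2p$. The distortion $\nu$ corrects for pixels covered twice. If $n_1$ horizontal and $n_2$ vertical bars are present, then
$$
\|\nu\|^2=n_1n_2/N,\qquad|\langle a_i,\nu\rangle|\le\max(n_1,n_2)/N\le1 .
$$
Hence $\mathbb E\|\nu\|^4=O(p^2k^2)$ and $\Pr(|\langle a_i,\nu\rangle|>\epsilon)\le2(ep/\epsilon)^{\epsilon N}$. So (A1)–(A3) hold, and one hidden layer recovers almost all the bars when $2K\le m\ll K/p$.

## 5 Discussion: connection to sparse autoencoders

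Larger sparse autoencoders trained on language models often learn compositions of the features found by smaller ones (Leask et al., 2025). Corollary 3.8 shows that composition needs neither correlated sources nor failed optimization. It is forced at the global optimum once the width passes $K^2/k$, and it has vanishing weight below that scale.

Proposition 3.6 shows that replacing the sparsity penalty by flatness leaves this threshold unchanged. It does not show that noisy gradient descent reaches the minimizers. In particular, the deep construction in Appendix C uses steep gates, and the effect of bounding the weights remains to be understood.

## 6 Summary and Conclusion

Sharpness bounds the $\ell_1$ norm of an autoencoder's code, and this bound is asymptotically tight at the optimum. For sparse independent sources, flatness therefore selects a separating code over a wide range of widths, as Hochreiter and Schmidhuber proposed. We have not treated training dynamics, the critical windows $m\asymp kp^{-t}$ for $t\ge2$, or unequal magnitudes with one hidden layer.

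## A Auxiliary lemmas

Auxiliary parameters are held fixed as $K\to\infty$ unless stated otherwise. Define $\|w\|_*=\|w\|+\|w\|_1/\sqrt k$, and call a random vector *tame* if $\mathbb E\|w\|_*^2=O(k)$. The vector $s$ is tame. Sums and conditional expectations of tame vectors are tame.

**Lemma A.1.** If $w,w'$ are tame, then $\mathbb E\langle Aw,Aw'\rangle=\mathbb E\langle w,w'\rangle+o(k)$. Also, $\|x\|^2/k\to\mathbb Eg^2$ in $L^2$.

*Proof.* We use the usual block decomposition (Candès, 2008). Sort the entries of $w$ by decreasing magnitude and split them into blocks of size $k$. The Euclidean norm of each block after the first is at most $k^{-1/2}$ times the $\ell_1$ norm of its predecessor. So the block norms sum to at most $\|w\|_*$. Applying (A1) to each pair of blocks gives
$$
|\langle Aw,Aw'\rangle-\langle w,w'\rangle|\le\delta\|w\|_*\|w'\|_* ,
$$
which proves the first claim. For the second, take $w=w'=s$. Then use $\mathbb E\|s\|_*^4=O(k^2)$, $\operatorname{Var}\|s\|^2\le k$, and (A3). ∎

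**Lemma A.2.** Fix $\eta>0$. Let $\xi_i$ be independent, with $|\xi_i|\le1$ and $\Pr(\xi_i\ne0)\le p$. Suppose $|w_i|\le\min\{\eta,|\langle a_i,u\rangle|\}$ for some unit vector $u$. For all large $K$, uniformly in $w$ and $z>0$,
$$
\Pr\Big(\Big|\sum_iw_i(\xi_i-\mathbb E\xi_i)\Big|\ge z\Big)\le p^{\,z/(2\eta)-1}.
$$

*Proof.* By (A1), the $k$ largest values of $\langle a_i,u\rangle^2$ sum to at most $2$. The others are therefore at most $2/k\le2/\Lambda^2$. Put $a=\Lambda/(2\eta)$. Since $e^y-1-y\le y^2e^{|y|}$, the log moment generating function of the sum at $\pm a$ is at most
$$
pa^2\sum_iw_i^2e^{a|w_i|}\le2a^2\sqrt p+pa^2\|A\|_2^2e^{1/\eta}=o(\Lambda),
$$
by (A2). Apply Markov's inequality to both tails. ∎

Write $H$ for entropy in nats. Every finite-valued random vector $Y\in\mathbb Z^N$ satisfies, for large $K$,
$$
H(Y)\le(t+1)\Lambda\,\mathbb E\|Y\|_1+4Np^{t+1}. \tag{4}
$$
This is Gibbs' inequality against the distribution proportional to $p^{(t+1)\|y\|_1}$, whose normalizing constant is at most $(1+4p^{t+1})^N$.

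The next lemma refines a low-entropy observation so that it identifies a few active coordinates and leaves each of the others unlikely to be active.

**Lemma A.3.** Let $\xi_i$ be independent, each taking at most $\kappa$ values, with $\Pr(\xi_i\ne0)\le p$. Let $Z_0$ be any finite-valued random variable on the same space. There is a finite-valued $Z$ that determines $Z_0$ and has the following property. If $F=F(Z)$ is the set of coordinates of $\xi$ that are constant and nonzero given $Z$, then
$$
\mathbb E|F|\le\frac{2H(Z_0)}{\Lambda},\qquad
\Pr(\xi_i\ne0\mid Z)\le\pi:=\frac{2\log\kappa}{\Lambda}\quad(i\notin F).
$$

*Proof.* Consider the finitely many partitions that refine the one generated by $Z_0$ and are determined by $(Z_0,\xi)$. Choose one, $Z$, that maximizes $\Lambda\mathbb E|F|-2H(Z)$.

Every cell $z$ has probability at most $p^{|F(z)|}$, so $H(Z)\ge\Lambda\mathbb E|F|$. Comparison with $Z_0$ gives
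$$
-2H(Z_0)\le\Lambda\mathbb E|F|-2H(Z)\le-\Lambda\mathbb E|F|,
$$
which is the first claim.

Now split a cell $z$ according to the value of $\xi_i$, where $i\notin F(z)$. This raises $\mathbb E|F|$ by at least $\Pr(z)\Pr(\xi_i\ne0\mid z)$. It raises $H(Z)$ by at most $\Pr(z)\log\kappa$. Maximality gives the second claim. ∎

## B Proof of Proposition 3.4

Since $\Psi\le1$, we may assume $\mathbb EQ_U\le2k$, and hence $\mathbb E\|c\|_1\le k/\lambda$. Put
$$
\rho_j=\langle u_j,Aq_j\rangle,\qquad\Delta_j=u_j-Aq_j,\qquad\hat s=\sum_jc_jq_j .
$$
Then $\sqrt t\rho_j$ is the sum of the $t$ largest values of $|\langle a_i,u_j\rangle|$. By (A1), $\|\Delta_j\|^2\le2(1-\rho_j)+\delta$. In this appendix, $C$ depends only on $\lambda$ and $t$.

### B.1 A certificate for all units at once

Fix $\epsilon\in(0,1)$. Choose a finite-valued function $\psi:[-1,1]\to[-1,1]$ with $\psi(0)=0$ that is within $\epsilon$ of $z\mapsto\max\{-1,\min\{1,z/\beta\}\}$. Set $\xi_i=\psi(s_i)$. Then
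$$
\mathbb E\big[2\beta\langle\xi,s\rangle-\beta^2\|\xi\|^2\big]\ge k\Psi(\beta)-C\epsilon k,\qquad
\mathbb E\|s-\beta\xi-s^\beta\|^2\le C\epsilon k. \tag{5}
$$

**Lemma B.1.** There is a tame $\zeta$ with $\mathbb E\|\zeta-\xi\|^2=o(k)$ such that, for large $K$, almost surely
$$
\langle u_j,A\zeta\rangle\le\sqrt t\rho_j+2\epsilon\qquad\text{for every }j.
$$

*Proof.* The argument adapts the entropy method of discrepancy theory (Spencer, 1985). Let $\eta=\epsilon/(4(t+2))$ and $\mathcal I_j=\{i:|\langle a_i,u_j\rangle|>\eta\}$. By (A1), $|\mathcal I_j|\le2/\eta^2$ for large $K$. We record two integers for each unit.

The first, $Y_j$, is the integer nearest to $T_j/\epsilon$, where
$$
T_j=\sum_{i\notin\mathcal I_j}\langle a_i,u_j\rangle(\xi_i-\mathbb E\xi_i).
$$
For $l\ge1$, Lemma A.2 gives $\Pr(|Y_j|\ge l)\le p^{(2l-1)(t+2)-1}\le p^{l(t+1)}$. Thus $\mathbb E|Y_j|=O(p^{t+1})$.

The second, $Y_j'$, is zero if at most $t$ entries of $\xi_{\mathcal I_j}$ are nonzero. Otherwise it is a positive integer encoding $\xi_{\mathcal I_j}$. It is bounded by a constant and is nonzero with probability $O(p^{t+1})$.

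Let $Z_0=(Y_j,Y_j')_{j\le m}$. By (4),
$$
H(Z_0)=O(mp^{t+1}\Lambda)=o(k\Lambda).
$$
Take $Z$ from Lemma A.3, so that $\mathbb E|F|=o(k)$ and $\pi=o(1)$. Define $\zeta=\xi-\mathbb E[\xi\mid Z]$. This vector is tame, and
$$
\mathbb E\|\zeta-\xi\|^2\le\mathbb E|F|+\pi\mathbb E\|\xi\|_1=o(k).
$$

The coordinates outside $\mathcal I_j$ contribute $T_j-\mathbb E[T_j\mid Z]$ to $\langle u_j,A\zeta\rangle$. This is at most $\epsilon$, because $Z$ confines $T_j$ to an interval of length $\epsilon$.

If $Y_j'\ne0$, then $Z$ determines $\xi_{\mathcal I_j}$, so $\zeta$ vanishes on $\mathcal I_j$. Otherwise at most $t$ entries of $\xi_{\mathcal I_j}$ are nonzero. Since $|\zeta_i|\le|\xi_i|+\pi$ for every $i$, the coordinates in $\mathcal I_j$ then contribute at most $\sqrt t\rho_j+2\pi/\eta^2$. Finally, $2\pi/\eta^2\le\epsilon$ for large $K$. ∎

### B.2 The lower bound and the directions

Completing the square gives
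$$
\|x-Uc\|^2=\|x-Uc-\beta A\zeta\|^2+2\beta\langle A\zeta,x\rangle-\beta^2\|A\zeta\|^2-2\beta\langle A\zeta,Uc\rangle .
$$
By Lemma A.1, (A3) and (5), the two middle terms together have expectation at least $k\Psi(\beta)-C\epsilon k-o(k)$. By Lemma B.1, the last term is at least $-2\lambda\sum_jc_j\rho_j-4\beta\epsilon\|c\|_1$. Therefore
$$
\mathbb EQ_U\ge k\Psi(\beta)+\lambda\mathbb E\sum_jc_j\|\Delta_j\|^2+\mathbb E\|x-Uc-\beta A\zeta\|^2-C\epsilon k-o(k). \tag{6}
$$
Since $\epsilon$ is arbitrary, this proves part 1.

Now assume the hypothesis of part 2. By Lemma A.1, (A3) and (5), we have $\mathbb E\|x-\beta A\zeta-As^\beta\|^2\le C\epsilon k+o(k)$. Combining this with (6) and letting $\epsilon\to0$ gives
$$
\mathbb E\sum_jc_j\|\Delta_j\|^2=o(k),\qquad\mathbb E\|Uc-As^\beta\|^2=o(k). \tag{7}
$$

Next, apply part 1 with the smaller penalty $\lambda'=\sqrt t\beta'$, where $0<\beta'<\beta$. Subtracting it from the hypothesis gives
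$$
2\sqrt t(\beta-\beta')\mathbb E\|c\|_1\le k\big(\Psi(\beta)-\Psi(\beta')\big)+o(k).
$$
Since $\Psi'(\beta)=2\mathbb E(|g|-\beta)_+$, letting $\beta'\uparrow\beta$ yields
$$
\mathbb E\|\hat s\|_1\le\sqrt t\,\mathbb E\|c\|_1\le\mathbb E\|s^\beta\|_1+o(k). \tag{8}
$$

### B.3 The activities

It remains to prove $\mathbb E\|\hat s-s^\beta\|_1=o(k)$. This does not follow at once from (7), because many small errors $\Delta_j$ could add coherently. We show that their sum carries little information, using Maurey's random rounding (Pisier, 1981).

Fix $B\ge1$ and let $\mathcal G=\{\|c\|_1\le Bk\}$, so that $\Pr(\mathcal G^c)\le C/B$. On $\mathcal G$, define:

- $\tilde c_j$ by rounding $c_j$ to an adjacent multiple of $B$, independently and without bias;
- $\tilde s_i$ by rounding $\hat s_i$ toward zero to a multiple of $B$;
- $r=s^\beta-\hat s+\tilde s$.

Off $\mathcal G$, set all three to zero. The vector $r$ is tame, because $\|r\|_\infty\le B+1$ and $\|r\|_1\le\|s\|_1+\sqrt tBk$. By (4), the variable $Z_0=(\tilde c,\tilde s)/B$ has entropy at most $Ck\Lambda/B+o(k)$.

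On $\mathcal G$ we have
$$
Ar=\Big(A\tilde s+\sum_j\tilde c_j\Delta_j\Big)+(As^\beta-Uc)+\sum_j(c_j-\tilde c_j)\Delta_j .
$$
The first term is a function of $Z_0$. The rounding variance of $\tilde c_j$ is at most $Bc_j$, so by (7) the other two terms have mean square $o(k)$. Off $\mathcal G$, both $Ar$ and the first term vanish.

Let $\bar r=\mathbb E[r\mid Z_0]$. Conditional expectation is the best mean-square predictor, so $\mathbb E\|A(r-\bar r)\|^2=o(k)$. Lemma A.1 then gives $\mathbb E\|r-\bar r\|^2=o(k)$.

Apply Lemma A.3 to this $Z_0$ and the indicators $\sigma_i$. It gives $\mathbb E|F|\le Ck/B+o(k)$ and $\pi=o(1)$. Let $\Sigma$ be the support of $s$. Since $Z$ determines both $F$ and $\bar r$,
$$
\mathbb E\sum_{i\in\Sigma\setminus F}|r_i|\le\sqrt{k\,\mathbb E\|r-\bar r\|^2}+\pi\mathbb E\|\bar r\|_1=o(k).
$$

On $\mathcal G$, we have $r_i=s_i^\beta-\hat s_i$ except at no more than $\|\hat s\|_1/B$ coordinates. Also, $\mathbb E[|\Sigma|\mathbf 1_{\mathcal G^c}]\le Ck/\sqrt B$ by Cauchy–Schwarz. Hence
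$$
\mathbb E\sum_{i\in\Sigma}\min\{1,|s_i^\beta-\hat s_i|\}\le Ck/\sqrt B+o(k).
$$
Real numbers satisfy $|a-b|\le|b|-|a|+2\min\{|a|,|a-b|\}$. Apply this with $a=s_i^\beta$ and $b=\hat s_i$, sum over $i$, and use (8). We obtain $\mathbb E\|\hat s-s^\beta\|_1\le Ck/\sqrt B+o(k)$. Letting $B\to\infty$ and recalling (7) completes the proof. ∎

## C Proof of Proposition 3.5

### C.1 An ideal code

Fix a small $\omega>0$ and use the thresholds $\tau=\beta+l\omega<1$, for integers $l\ge1$. Choose $\omega$ so that $\Pr(|g|=\tau)=0$ for each of them. If $|g|=1$, use instead the single threshold $\tau=1/2$ and $\omega=1-\beta$.

A *channel* is a pair $(\varsigma,\tau)$ with $\varsigma=\pm1$ and $p':=\Pr(\varsigma s_i>\tau)>0$. The number of channels is fixed, and each ratio $p'/p$ is a positive constant. Within a channel, write $y_i=\mathbf 1\{\varsigma s_i>\tau\}$.

The sum of $\varsigma\omega y_i$ over channels has magnitude at most $|s_i^\beta|$ and differs from $s_i^\beta$ by at most $\omega\sigma_i$. When $|g|=1$, it equals $s_i^\beta$.

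Fix a large $M$, and partition the sources into groups of sizes between $M/p$ and $3M/p$. There are at most $k$ groups. The number of active sources in a group has bounded moments of every fixed order.

For each channel, each group of size $N$, and each $t$-subset $T$ of that group, create a unit $j$. Its ideal activation and output vector are
$$
\chi_j^0=\prod_{i\in T}y_i,\qquad
o_j=\frac{\varsigma\omega}{\binom{N-1}{t-1}(p')^{t-1}}\sum_{i\in T}a_i .
$$
The scalar coefficients are bounded. There are $O(kp^{-t})$ units, and at most $2K$ when $t=1$ and $|g|=1$.

Write $\sum_j\chi_j^0o_j=As'$ by collecting the coefficient of each atom. A channel contributes $\varsigma\omega y_iG_i$ to $s_i'$. Here $G_i$ counts the $(t-1)$-subsets of the rest of the group on which $y=1$, divided by the mean of that count. It is independent of $s_i$.

Two independent uniform such subsets share at least $l$ elements with probability at most $(t^2/(N-1))^l$. Hence
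$$
\operatorname{Var}G_i\le\sum_{l=1}^{t-1}\Big(\frac{t^2}{(N-1)p'}\Big)^l=O(1/M).
$$
So $\mathbb E\|s'-s^\beta\|^2/k$ can be made arbitrarily small by choosing first $\omega$ and then $M$. The vector $s'$ is tame, since its $\ell_1$ norm on each group has bounded second moment. Counting the subsets and using (A1) gives
$$
\mathbb E\sum_j\|o_j\|\chi_j^0\le\sqrt{t(1+\delta)}\sum_{\text{channels}}\frac{\omega Kp'}{t}\le\frac{1+\delta}{\sqrt t}\,\mathbb E\|s^\beta\|_1 .
$$

Note that $\mathbb E[\|s-s^\beta\|^2+2\beta\|s^\beta\|_1]=k\Psi(\beta)$. By Lemma A.1 and (A3), for any $\epsilon_1>0$ we can therefore choose $\omega$ and $M$ so that
$$
\mathbb E\Big[\|x-As'\|^2+2\lambda\sum_j\|o_j\|\chi_j^0\Big]\le k\Psi(\beta)+\epsilon_1k+o(k). \tag{9}
$$

### C.2 Computing the code from the input

Define the affine functions
$$
z_i=\langle a_i,x\rangle-\sum_{i'\ne i}\langle a_i,a_{i'}\rangle\mathbb Es_{i'}=s_i+I_i .
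$$
By (A1), distinct atoms have inner product at most $\delta$ in magnitude. Lemma A.2 therefore applies with $u=a_i$ and every fixed $\eta$. Together with (A3), this shows that $(I_i)$ is negligible.

Fix $\epsilon>0$ smaller than $1/(2t)$ and than every threshold. Use the activations
$$
\chi_j=\phi\Big(\sum_{i\in T}\varsigma z_i-(t-1)-t\epsilon\Big)\quad(L=1),\qquad
\chi_j=\prod_{i\in T}\mathbf 1\{\varsigma z_i>\tau\}\quad(L\ge2).
$$
For one group, let $X$ be the sum over its units of
$$
|\chi_j-\chi_j^0|+|\chi_j^2-\chi_j^0|+|\mathbf 1\{\chi_j>0\}-\chi_j^0| .
$$
We claim that, uniformly over groups,
$$
\lim_{\epsilon\to0}\limsup_{K\to\infty}\mathbb EX^2=0. \tag{10}
$$

We always have $X=O(p^{-t})(1+\max_iI_i^2)$, with the maximum taken over the group. By negligibility, the event $\max_i|I_i|>\epsilon$ contributes $o(1)$ to $\mathbb EX^2$.

On the complementary event, only units whose $t$ sources are all active can contribute. If $n_0$ sources in the group are active, then $X=O(n_0^t)(\epsilon+\mathbf 1_{\mathcal N})$, with a constant independent of $\epsilon$. Here $\mathcal N$ is the event that some source magnitude in the group lies within $\epsilon$ of a threshold. Its probability is at most $3M\sum_\tau\Pr(\big||g|-\tau\big|\le\epsilon)$, which tends to zero with $\epsilon$. Cauchy–Schwarz proves (10).

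### C.3 The sharpness of the network

Set $h_{L,j}=\mu_j\chi_j$ and $v_j=o_j/\mu_j$, where $\mu_j^2=\|o_j\|\sqrt{R/d}$. Give unused units zero weights and negative biases. Multiplying (3) by $\gamma$ gives
$$
\lambda\sum_j\|o_j\|\Big(\chi_j^2+\frac{1+\|h_{L-1}\|^2}{R}\mathbf 1\{\chi_j>0\}\Big). \tag{11}
$$

For $L=1$ there are no other parameters. The ratio $(1+\|x\|^2)/R$ tends to one in $L^2$ by Lemma A.1, and $\sum_j\|o_j\|\mathbf 1\{\chi_j>0\}$ has $L^2$ norm $O(k)$. So replacing the ratio by one changes the expectation of (11) by $o(k)$.

For $L\ge2$, we realize the indicators exactly on the sample. For each source and channel, choose $\tau^+>\tau$ so that no sample value of $\varsigma z_i$ lies in $(\tau,\tau^+]$. Put the gate $\phi(\eta_0(\tau^+-\varsigma z_i))$ in the first layer, with $\eta_0>0$ small. Copy the gates up to layer $L-1$, using negative biases small enough that gates positive on the sample stay positive.

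Give code unit $j$ the bias $\mu_j$ and a large negative weight from each of its $t$ gates. On the sample, this unit equals $\mu_j$ if all its gates are off, and it is strictly off otherwise. An active code unit thus has nonzero weights only from strictly inactive gates. All gradients with respect to earlier layers therefore vanish. Letting $\eta_0\to0$ also makes $\|h_{L-1}\|$ arbitrarily small, so the ratio in (11) again tends to one.

Finally, sum (10) over the at most $k$ groups. Replacing $\chi^0$ by $\chi$ changes $s'$ by a vector $w$ for which $\mathbb E\|w\|_*^2/k$ is arbitrarily small. The expectation of (11) likewise differs from $2\lambda\mathbb E\sum_j\|o_j\|\chi_j^0$ by an arbitrarily small multiple of $k$. Lemma A.1 and (9) complete the proof. ∎

## D Proof of Proposition 3.6 and Corollaries 3.7 and 3.8

### D.1 Proof of Proposition 3.6

By Lemma A.1, we can choose $\epsilon_0\to0$ so that the event
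$$
\mathcal T=\big\{\,\big|\|x\|^2/k-\mathbb Eg^2\big|\le\epsilon_0\big\}
$$
has probability tending to one and $\mathbb E[\|x\|^2\mathbf 1_{\mathcal T^c}]=o(k)$. Lemma 3.2 gives
$$
\mathcal E(\theta)\ge(1-\epsilon_0)\,\hat{\mathbb E}\big[Q_U(x,c(x))\mathbf 1_{\mathcal T}\big]. \tag{12}
$$

Let $\epsilon\to0$ be any deterministic positive sequence. For directions $U$ and patterns $q$, define
$$
\ell_{U,q}(s,x)=\min_{c\ge0}\big[Q_U(x,c)-\epsilon\min\{k,D(s,c)\}\big].
$$
Suppose $q$ consists of the maximizing patterns of Proposition 3.4. We claim that, uniformly in $U$,
$$
\mathbb E\ell_{U,q}\ge k\Psi(\beta)-\alpha_1k-o(\epsilon k), \tag{13}
$$
where $\alpha_1\to0$ does not depend on $\epsilon$.

To see this, take a measurable minimizing code. If its expected cost exceeds $k(\Psi(\beta)+\epsilon)$, then (13) is immediate. Otherwise, part 2 of Proposition 3.4 gives $\mathbb ED=o(k)$, and part 1 gives (13). The estimates are uniform because that proposition holds for every sequence of dictionaries and codes.

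On $\mathcal T$, we have $-k\le\ell_{U,q}\le2k$, and every minimizing code satisfies $Q_U\le3k$. Moving each column of $U$ by at most $k^{-2}$, with $q$ fixed, therefore changes $\ell_{U,q}$ by $o(1)$ on $\mathcal T$.

There is a net of this accuracy with at most $(3k^2)^{md}$ matrices. Give each net matrix its maximizing patterns, and let every other $U$ inherit the patterns of a nearest net matrix. By Hoeffding's inequality and a union bound, the empirical and population means of $\ell_{U,q}\mathbf 1_{\mathcal T}$ differ by
$$
O\big(k\sqrt{md\log k/n}\big)=o(k)
$$
over the whole net, with probability tending to one.

Combining this with (12) and (13), all networks simultaneously satisfy
$$
\frac{\mathcal E(\theta)}{1-\epsilon_0}\ge k\Psi(\beta)-\alpha_2k-o(\epsilon k)+\epsilon\,\hat{\mathbb E}\big[\min\{k,D\}\mathbf 1_{\mathcal T}\big], \tag{14}
$$
where $\alpha_2\to0$ does not depend on $\epsilon$.

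Thus the nonnegative variable $\inf\mathcal E/k$ is at least $\Psi(\beta)-o(1)$ with probability tending to one. By Proposition 3.5, its expectation is at most $\Psi(\beta)+o(1)$. It therefore converges to $\Psi(\beta)$ in probability.

It follows that, for some deterministic $\alpha_3\to0$, all the near-minimizers in the statement satisfy $\mathcal E/(1-\epsilon_0)\le k(\Psi(\beta)+\alpha_3)$ with probability tending to one. Choose $\epsilon\to0$ with $\epsilon\gg\alpha_2+\alpha_3$. Then (14) gives $\hat{\mathbb E}[\min\{k,D\}\mathbf 1_{\mathcal T}]=o(k)$. With probability tending to one, only $o(n)$ examples lie outside $\mathcal T$. Markov's inequality finishes the proof. ∎

### D.2 Proof of Corollary 3.7

Fix $\eta>0$, and let $\mathcal M$ be the set of atoms farther than $\eta$ from every $\pm u_j$. Each unit assigned to an atom in $\mathcal M$ has $\|u_j-Aq_j\|>\eta$. Hence
$$
\sum_{i\in\mathcal M}|s_i^\beta|\le(1+\eta^{-2})D(s,c(x))=o(k)
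$$
on all but $o(n)$ examples.

Now take any fixed set of at least $\eta K$ atoms. By Chebyshev's inequality, the corresponding sum exceeds $\frac12\eta k\,\mathbb E(|g|-\beta)_+$ with probability at least $1/2$ for large $K$. By Hoeffding's inequality, it does so on at least $n/4$ examples, except with probability $e^{-n/8}$.

Since $n\gg K$, this holds for all such sets simultaneously with probability tending to one. Therefore $|\mathcal M|<\eta K$. Let $\eta\to0$ sufficiently slowly. ∎

### D.3 Proof of Corollary 3.8

The ideal code in (9) supplies the upper bound, with $u_j=o_j/\|o_j\|$ and $c_j=\|o_j\|\chi_j^0$. Inequality (12) holds trivially for the objective $\hat{\mathbb E}Q_U$. Sections D.1 and D.2 use no other property of the network, so they apply unchanged. ∎
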